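# POMDPs under Probabilistic Semantics: Near-optimal Control Need Not Be Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite partially observable Markov decision processes (POMDPs) in which the controller maximizes the probability that the long-run average reward is at least a threshold $\lambda$. Known undecidability results exclude an algorithm that solves all such POMDPs. They leave open whether each POMDP by itself has a good controller that can be written as a program. We show that the answer is no. For every rational $\lambda\in(0,1)$ and every $\epsilon>0$, there is a POMDP with rational data in which the threshold can be met with probability arbitrarily close to 1, while every computable controller, even a randomized one with unbounded memory, meets it with probability at most $\epsilon$. The result is sharp in three respects: (i) for $\lambda=1$, finite-memory controllers are near-optimal; (ii) a threshold that can be met with probability 1 can be met with probability 1 by a computable controller; and (iii) an oracle for the halting problem always suffices for near-optimal control. We also show that the threshold problem with strict inequalities is $\Sigma^0_2$-complete, and that its gap version is equally hard. Finally, finite memory is near-optimal for the expectation of a continuous nondecreasing utility of the long-run average exactly when the utility is convex.

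## 1 Introduction

**POMDPs with limit-average payoff.** A POMDP is a finite stochastic system whose controller sees an observation of the current state but not the state itself. Each step yields a reward in $[0,1]$. The *limit-average* payoff of a play is the lower limit of its average rewards.

**Expectation and probabilistic semantics.** Under the *expectation* semantics the controller maximizes the mean of the payoff. Chatterjee and Chmelík [8] studied the *probabilistic* semantics, which asks for payoff at least $\lambda_1$ with probability at least $\lambda_2$. They singled out two special cases: the *qualitative constraint* $\lambda_1=1$ and the *almost-sure* semantics $\lambda_2=1$. A constraint with $\lambda_1<1$ is *quantitative*.

Two questions arise for each semantics: how hard is it to find a good controller, and what kind of device is needed to run one? Undecidability addresses the first question. The second is the main subject of this paper.

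**Previous results.** With perfect observation, the probabilistic semantics can be solved by linear programming [11]. For POMDPs the value cannot be approximated under either semantics [16], and undecidability extends to risk measures of the payoff [15]. Approximation of the expected payoff becomes possible under assumptions on the observations [1]. In [8], almost-sure winning with finite memory is shown to be EXPTIME-complete for the qualitative constraint, and the other almost-sure problems are shown to be undecidable.

In spite of undecidability, simple controllers often suffice. Chatterjee, Saona and Ziliotto [9] proved that every POMDP has near-optimal finite-memory strategies under the expectation semantics. The same holds for the probability of reachability and of safety (see [7] for the latter). Chadha, Sistla and Viswanathan showed that meeting a reachability probability *exactly* lies beyond the arithmetical hierarchy [5], although finite memory comes arbitrarily close. Büchi objectives need infinite memory [2], and emptiness of probabilistic Büchi automata is $\Sigma^0_2$-complete [6]. We know of no earlier finite POMDP, with any standard objective, in which all computable strategies are far from optimal.

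Table 1: Which strategies suffice for near-optimal play (in the second row, for winning). New results are in bold.

| | Finite memory | Computable | Halting oracle |
|---|---|---|---|
| Expectation semantics | Yes [9] | Yes | Yes |
| Almost-sure semantics | No [8] | **Yes** | **Yes** |
| Prob. semantics, $\lambda_1=1$ | **Yes** | **Yes** | **Yes** |
| Prob. semantics, $0<\lambda_1<1$ | **No** | **No** | **Yes** |

**Our contributions.** We determine for which thresholds computable controllers suffice (Table 1).

*(Computable strategies).* Our main result, Theorem 2, gives a POMDP of value 1 in which no computable strategy wins with probability above $\epsilon$. The program may be tailored to this one POMDP and may use unlimited time, memory and randomness. The two special cases of [8] are exactly the cases in which this cannot happen (Theorems 3 and 5).

*(Finite memory and approximation).* Finite memory fails even when the payoff threshold is relaxed by a constant. The theorem of [9] extends to convex utilities and to no other continuous nondecreasing ones (Theorem 3). Approximation is $\Sigma^0_2$-hard (Theorem 4), one level above the expectation semantics. In particular, no algorithm even converges to the value.

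*(Structure of the value).* In every POMDP the value is a left-continuous step function of the payoff threshold, and near-optimal strategies are computable from the halting problem (Theorem 6).

The idea behind the main result is as follows. A hidden hypothesis forces the controller to share its time between several modes, and each change of mode risks a fatal crash. To meet the threshold, the number of changes per doubling of time must tend to infinity. The controller must therefore multiply a convergent series of risks by a sequence that tends to infinity, and keep the series convergent. This is always possible, but for a suitable series no computable sequence does it.

Several ingredients are borrowed. Summable risks appear in [2], and time-sharing is standard for multiple mean payoffs [18]. The probabilistic checking of counters is due to Freivalds [12] and to Condon and Lipton [10], and amplification by repetition is used in [14]. The series is a form of Solovay function [4].

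## 2 Definitions

**Notations.** We write $[m]=\{1,\dots,m\}$, and $\mathcal D(X)$ for the distributions on a finite set $X$. For computability theory we refer to [17].

**Definition 1** (POMDP). *A POMDP consists of finite sets $S,\mathcal A,\mathcal O$ of states, actions and observations, a transition function $\delta:S\times\mathcal A\to\mathcal D(S)$, an observation function $\mathsf{obs}:S\to\mathcal O$, a reward function $\mathsf{rew}:S\times\mathcal A\to[0,1]$, and an initial state $s_0$. All probabilities and rewards are rational. The POMDP is* blind *if $|\mathcal O|=1$.*

**Plays and strategies.** For a play $s_0a_0s_1a_1\dots$, the *history* at time $n$ is $\eta_n=\mathsf{obs}(s_0)a_0\dots a_{n-1}\mathsf{obs}(s_n)$. A *strategy* $\sigma$ maps histories to $\mathcal D(\mathcal A)$, and $\sigma[\eta]$ is its continuation after $\eta$. A strategy is *pure* if it never randomizes. It is *finite-memory* if it is implemented by a finite, possibly randomized, transducer.

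We write $\mathbb P^\sigma_s$ for the law of the play from $s$, and omit $s$ when it is the initial state. A *support* is a possibly empty set of states with a common observation.

**Definition 2** (Computable strategies). *The* weight *of $o_0a_0\dots o_na_n$ under $\sigma$ is $\prod_{i\le n}\sigma(o_0a_0\dots o_i)(a_i)$. The strategy is* computable *if an algorithm approximates the weight of any given sequence to any given precision.*

This includes every Turing machine with fair coins that almost surely answers each observation with an action. Its weights are approximated by simulating it on all coin sequences until little probability remains unresolved.

**Objectives.** Let $\mathsf{Avg}_n=\frac1n\sum_{t<n}\mathsf{rew}(s_t,a_t)$ and $\mathsf{LimAvg}=\liminf_n\mathsf{Avg}_n$. The objectives $\mathsf{LimAvg}_{\ge\lambda}$ and $\mathsf{LimAvg}_{>\lambda}$ are the sets of plays that satisfy the indicated inequality. Both forms occur in [8]. The *value* of an objective is $\mathsf{val}(\varphi)=\sup_\sigma\mathbb P^\sigma(\varphi)$. A class of strategies is *near-optimal* if the supremum over that class equals the supremum over all strategies.

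**Theorem 1** ([9]). *For every POMDP and initial distribution, finite-memory strategies are near-optimal for $\mathbb E^\sigma(\mathsf{LimAvg})$.*

**Basic properties.** Let $\mathcal F_n$ be the $\sigma$-field generated by $s_0a_0\dots s_n$.

- *Property 1.* Every strategy is a mixture of pure strategies, obtained by drawing an action for each history in advance. Hence, for any bounded measurable payoff, some pure strategy does at least as well in expectation. In a blind POMDP a pure strategy amounts to an infinite word.
- *Property 2.* Some strategy ensures $\mathbb P(\forall n\ge N:\mathsf{Avg}_n\ge\lambda)\ge p$ iff for every $T\ge N$ some pure strategy ensures $\mathbb P(\forall n\in[N,T]:\mathsf{Avg}_n\ge\lambda)\ge p$. This follows from Property 1 and König's lemma. For rational data, the condition is therefore $\Pi^0_1$.
- *Property 3.* If an event $\varphi$ depends only on $\mathsf{LimAvg}$, then $\mathbb P^\sigma(\varphi\mid\mathcal F_n)=\mathbb P_{s_n}^{\sigma[\eta_n]}(\varphi)$. By Lévy's zero-one law, this converges almost surely to the indicator of $\varphi$.

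## 3 Computable strategies with Quantitative Constraint

In this section we prove the main result. We begin with a small example that defeats finite memory.

**Example 1.** *Consider the blind POMDP with states $s_0$, an absorbing state $\bot$, and pairs $(h,z)\in\{0,1\}^2$. The first step leads to $(h,0)$ with $h$ uniform. Action $a$ moves $(h,0)$ to $(h,1)$ with probability $\frac12$, and otherwise changes nothing. Action $b$ moves $(h,1)$ to $(1-h,0)$, and $(h,0)$ to $\bot$. The reward is $h$ in $(h,z)$ and 0 elsewhere.*

*The word $a\,a^nb\,a^{n+1}b\cdots$ reaches $\bot$ with probability at most $2^{1-n}$, and otherwise has payoff $\frac12$. Hence $\mathsf{val}(\mathsf{LimAvg}_{\ge1/2})=1$.*

*Now fix a finite-memory strategy. If $b$ is played in a recurrent class of the induced Markov chain, then the state is $\bot$ throughout that class, since $z$ can stay 0 between two consecutive $b$'s. So almost surely the play reaches $\bot$ or contains finitely many $b$'s. The initial $h$ is independent of the actions and of reaching $\bot$. Thus the payoff is 1 with probability at most $\frac12$, and is 0 otherwise.* □

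We now replace the action $b$ by a device whose risk decreases at a programmable rate.

### 3.1 Construction of the POMDP

Fix $m\ge2$ and let $q=m^2$.

**Schedules.** A *schedule* is a sequence $(e_r,p_r)_{r\ge1}$, with $e_r\in\{0,\dots,r\}$ and $p_r\in[q]$, that a Turing machine computes from $r$ in space $O(r)$. We put

$$\omega_r=2^{-e_r},\qquad j_r=2^r,\qquad \beta_r=j_r2^{-j_r}.$$

Constants in asymptotic notation may depend on $m$ and on the machine.

**Counter programs.** A *counter program* is a finite directed graph with edge set $E$, an initial vertex, and distinct final vertices $f_1,\dots,f_q$. Each edge increments a counter, decrements a counter, asserts that a counter is zero, or does nothing. Some edges are *marked*. Counters start at zero and range over $\mathbb Z$.

A word in $E^*$ is *valid for $p$* if it is a path from the initial vertex to $f_p$ on which all assertions are true. It is *valid* if it is valid for some $p$.

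**Lemma 1.** *From a machine for a schedule one can construct a counter program whose valid words are exactly $u_5,u_6,\dots$, where $u_r$ is valid for $p_r$, contains exactly $j_r$ marked letters, and satisfies $|u_{r+1}|=\Theta(2^{j_r-2r-e_r})$.*

*Proof.* A counter program can simulate a deterministic Minsky machine. The zero branch of a test on $c$ is an assertion. For the nonzero branch we use an auxiliary counter $d=0$ and the code

> decrement $c$; loop {decrement $c$; increment $d$}; assert $c=0$; loop {decrement $d$; increment $c$}; assert $d=0$; increment $c$,

where a loop may be taken any number of times. If $c=0$, no passage through this code satisfies the assertions. If $c>0$, exactly one does. That passage has length $O(c)$ and restores the counters.

The program first guesses $r\ge5$ with a loop. It then simulates a Minsky machine that takes $j_r$ marked steps and computes $p_r$ and the positive integer $n=j_{r-1}-2(r-1)-e_{r-1}$. A tape of length $O(r)$ fits in two counters of size $2^{O(r)}$, so this part has length $2^{O(r)}$.

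Next the program sets $x=1$ and $y=0$, and executes

> loop {decrement $n$; loop {decrement $x$; increment $y$ twice}; assert $x=0$; loop {decrement $y$; increment $x$}; assert $y=0$}; assert $n=0$.

Finally it moves to $f_{p_r}$. The last piece of code has exactly one correct passage, of length $\Theta(2^n)$. This dominates $2^{O(r)}$, because $n\ge2^{r-1}-3(r-1)$. □

Put $K_r=j_r|u_{r+1}|/4$. This is a computable sequence of integers, and

$$K_r\beta_r=\Theta(\omega_r),\qquad |u_{r+1}|/|u_r|\to\infty,\qquad K_{r+1}/K_r\to\infty. \tag{1}$$

**Risk functions.** A function on words is *rational* if it has the form $a_1\dots a_n\mapsto\alpha M_{a_1}\cdots M_{a_n}\zeta$ for vectors $\alpha,\zeta$ and matrices $M_a$ with nonnegative rational entries. Rational functions include the indicators of regular languages. They are effectively closed under sums, pointwise products, Cauchy products, and the star of a function that vanishes on the empty word [3].

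For a counter $c$ and a word $u\in E^*$, cut $u$ after each assertion on $c$. Let $v_1,v_2,\dots$ be the net changes of $c$ in the pieces that end with such an assertion, and put

$$C_c(u)=\prod_i\frac{4^{v_i}+4^{-v_i}}2 .$$

This equals 1 if all assertions on $c$ are true, and exceeds 2 otherwise. It is rational by the closure properties, since $4^{\pm v}$ is multiplicative along a piece.

Let $F_p(u)=\frac12\prod_cC_c(u)$ if $u$ is a path from the initial vertex to $f_p$, and $F_p(u)=1$ otherwise. Thus $F_p(u)=\frac12$ if $u$ is valid for $p$, and $F_p(u)\ge1$ otherwise.

Let $\Gamma=E\cup\{\#\}$. For $w=w_1\#\cdots w_b\#$ with $b\ge0$ and $w_i\in E^*$, define the *risk*

$$\rho_p(w)=\prod_{i=1}^bF_p(w_i)+\sum_{i=1}^b2^{-\mathsf{marks}(w_i)},$$

where $\mathsf{marks}$ counts marked letters. Let $\rho_p(w)=1$ for all other $w\in\Gamma^*$. The first term is a star. The second is the Cauchy product of three factors: the indicator of $(E^*\#)^*$, the function $u\#\mapsto2^{-\mathsf{marks}(u)}$, and the same indicator. Hence $\rho_p$ is rational.

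**Lemma 2.** *The following assertions hold for all large $r$.*

1. *$\rho_{p_r}((u_r\#)^{j_r})\le2\beta_r$.*
2. *If $|w|\le2K_r$, then $\rho_p(w)\ge\beta_r/4$ for every $p$.*
3. *If $|w|\le2K_r$ and $p\ne p_r$, then $\rho_p(w)\ge2^{-j_r/2}$.*

*Proof.* The risk in the first point equals $(j_r+1)2^{-j_r}$.

For the other points we may assume $w=w_1\#\cdots w_b\#$. Among the $w_i$ that are valid for $p$, let $A$ count those of the form $u_{r'}$ with $r'\le r$. The other valid ones have length at least $|u_{r+1}|$, so there are at most $j_r/2$ of them. Therefore

$$\rho_p(w)\ge2^{-A-j_r/2}+A2^{-j_r}.$$

If $A\ge j_r/4$, the second term is at least $\beta_r/4$. Otherwise the first term is at least $2^{-3j_r/4}\ge\beta_r/4$.

Now let $p\ne p_r$. If $A=0$, the first term gives the third point. If $A>0$, some $w_i$ equals $u_{r'}$ with $r'<r$, and it contributes $2^{-j_{r'}}\ge2^{-j_r/2}$ to the risk. □

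**The POMDP.** A *hypothesis* is a vector $h\in[m]^q$, and a *mode* is a pair $(p,x)\in[q]\times[m]$. We build a blind POMDP $G$ whose states are $s_0$, an absorbing state $\bot$, and triples $(h,\mu,z)$. Here $h$ is a hypothesis, $\mu$ is a mode, and $z$ is a register. The register is either *idle* or holds a pair $(\nu,y)$, where $\nu=(p,x)$ is a mode and $y$ is a special symbol $\top$ or an index of the representation $(\alpha,M,\zeta)$ of $\rho_p$.

The reward is 1 in states $(h,(p,x),z)$ with $h_p=x$, and 0 in all other states. The first step draws $h$ uniformly and leads to $(h,(1,1),\text{idle})$. The hypothesis never changes afterwards.

The actions are the letters of $\Gamma$, an action $\mathsf{open}_\nu$ for each mode $\nu$, and $\mathsf{close}$. Let $\kappa\ge4$ be a power of two, large enough that the probabilities below sum to at most 1.

- If $\nu\ne\mu$, the action $\mathsf{open}_\nu$ sets the register to $(\nu,\top)$ with probability $1/\kappa$, and to $(\nu,y)$ with probability $\alpha_y/\kappa$.
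- A letter $a\in\Gamma$ keeps $(\nu,\top)$ with probability $1/\kappa$. It changes $(\nu,y)$ to $(\nu,y')$ with probability $M_a(y,y')/\kappa$.
- From $(\nu,\top)$, the action $\mathsf{close}$ leads to $(h,\nu,\text{idle})$ with probability $1/\kappa$. From $(\nu,y)$ it leads to $\bot$ with probability $\zeta_y/\kappa$.
- All remaining probability goes to $(h,\mu,\text{idle})$.

A *switch* is a change of mode, and a *crash* is a move into $\bot$. The time of either event is the index of the new state.

A *trial* is a factor $\mathsf{open}_{(p,x)}\,w\,\mathsf{close}$ of the action sequence, with $w\in\Gamma^*$. Switches and crashes occur only at the ends of trials. A trial that names the current mode causes neither. From any other mode,

$$\mathbb P(\text{switch})=\kappa^{-|w|-2},\qquad \mathbb P(\text{crash})=\kappa^{-|w|-2}\rho_p(w). \tag{2}$$

Under every strategy, the sequence of modes and the time of the crash are jointly independent of $h$. We call the time interval $[2^k,2^{k+1})$ *epoch* $k$.

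### 3.2 Analysis of the POMDP

**Lemma 3.** *If $\sum_r\omega_r<\infty$, then $\mathsf{val}(\mathsf{LimAvg}_{\ge1/m})=1$ in $G$.*

*Proof.* Choose $r_1<r_2<\cdots$ with $r_i>i$ and $\sum_{r\ge r_i}\omega_r\le2^{-i}$. Put $b_r=1+|\{i:r_i\le r\}|$. Then $b_r\le r$, $b_r\to\infty$, and $\sum_rb_r\omega_r<\infty$.

Let $\tau_{r,x}=\mathsf{open}_{(p_r,x)}(u_r\#)^{j_r}\mathsf{close}$, let $n_r$ be its length, and put $k_r=2n_r\log_2\kappa$. The sequence $k_r$ is eventually increasing, and $k_{r+1}=O(K_r)$.

Fix a large $R$, and play $\#$ until epoch $k_R$ begins. For $r\ge R$ and $k_r\le k<k_{r+1}$, divide epoch $k$ into $mb_r$ *phases* whose lengths differ by at most one. The *target* of phase $i$ is $(p_r,x)$ with $x\equiv i\pmod m$. Fill the phase with as many copies of $\tau_{r,x}$ as fit, followed by $\#$'s.

*(Crashes are unlikely).* Within a phase, trials have no effect once the target is reached. By (2) and Lemma 2, a phase causes a crash with probability at most $2\beta_r$. By (1), the total probability of a crash is at most

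$$\sum_{r\ge R}k_{r+1}\cdot mb_r\cdot2\beta_r=O\Big(\sum_{r\ge R}b_r\omega_r\Big),$$

which tends to 0 as $R$ grows.

*(Without a crash the payoff is $1/m$).* In epoch $k$ we have $\kappa^{-n_r}\ge2^{-k/2}$ and $n_r,b_r\le k$. For large $k$, every phase contains at least $k2^{\lceil k/2\rceil}$ trials. The probability that neither the target nor $\bot$ is reached within that many trials is at most $e^{-k}$.

Epoch $k$ has at most $mk$ phases, so by the Borel-Cantelli lemma this almost surely happens only finitely often. Hence, on almost every play without a crash, the mode differs from the target during $O(k^32^{k/2})$ steps of epoch $k$.

Among any $m$ consecutive targets in an epoch, exactly one rewards $h$. So the first $n$ steps of epoch $k$ have total reward

$$n/m+O(2^k/b_r)+O(k^32^{k/2})=n/m+o(2^k),$$

uniformly in $n$. Summing over the epochs gives $\mathsf{Avg}_n\to1/m$. □

We now bound what a given strategy $\sigma$ can achieve. The *window* $W_r$ consists of the $K_r$ epochs $K_r,\dots,2K_r-1$. By (1), the windows with large $r$ are disjoint. For these $r$, let $c_r$ be the probability of a crash during $W_r$, and put $c_r=0$ for the other $r$. Then $\sum_rc_r\le1$.

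A switch in $W_r$ is *foreign* if the new mode is not of the form $(p_r,x)$. Let $N_r$ count all switches in $W_r$, let $N'_r$ count the foreign ones, and put

$$Z_r=(N_r+rN'_r)/K_r .$$

**Lemma 4.** *There is a constant $C$ such that $\mathbb E^\sigma(Z_r)\le Cc_r/\omega_r+o(1)$.*

*Proof.* Consider first a fixed word, and its trials whose outcome falls in $W_r$. There are at most $2^{2K_r}$ of them. Each one with $|w|>2K_r$ causes a switch with probability at most $4^{-2K_r}$. Together these contribute at most 1 to the expected number of switches.

For each remaining trial, (2) shows that the probability of a crash at its end is $\rho_p(w)$ times the probability of a switch at its end. Summing over the trials and using Lemma 2 gives

$$\mathbb E(N_r)\le1+4c_r/\beta_r,\qquad \mathbb E(N'_r)\le1+2^{j_r/2}c_r .$$

These inequalities are linear, so by Property 1 they hold for every strategy. For large $r$ we have $r2^{j_r/2}\le1/\beta_r$. Hence $\mathbb E^\sigma(Z_r)\le(1+r)/K_r+5c_r/(K_r\beta_r)$, and (1) completes the proof. □

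**Lemma 5.** *The following assertions hold.*

1. *If $\liminf_rc_r/\omega_r=0$, then $\mathbb P^\sigma(\mathsf{LimAvg}_{>0})\le1/m$.*
2. *Suppose that, for every $p\in[q]$, the ratio $c_r/\omega_r$ is bounded along an infinite set of indices $r$ with $p_r=p$. Then $\mathbb P^\sigma(\mathsf{LimAvg}_{\ge1/m})\le1/m$.*

*Proof.* A crash gives payoff 0, and $h$ is uniform and independent of the modes. So it suffices to show that, for almost every mode sequence without a crash, at most a fraction $1/m$ of the hypotheses satisfy the objective.

Call a mode sequence *stalling* if it has arbitrarily long runs of consecutive epochs without a switch. Then some mode $(p,x)$ is held during runs of unbounded length. At the end of such a run of $D$ epochs, every $h$ with $h_p\ne x$ has average reward at most $2^{-D}$. All these hypotheses have payoff 0, so both bounds hold for stalling sequences.

*(First assertion).* By Lemma 4 and Fatou's lemma, $\liminf_rN_r/K_r=0$ almost surely. Since $K_r\to\infty$, almost every mode sequence without a crash is stalling.

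*(Second assertion).* By Lemma 4 and Fatou's lemma, almost every mode sequence admits an integer $B\ge1$ with the following property: for each $p$, infinitely many $r$ satisfy $p_r=p$ and $Z_r\le B$. Fix such a sequence that has no crash and is not stalling. Let $H$ be the set of hypotheses with payoff at least $1/m$.

We claim that $\{h_p:h\in H\}\ne[m]$ for every $p$. This suffices, because then

$$|H|/m^q\le(1-1/m)^{m^2}\le e^{-m}\le1/m .$$

Suppose that $h^1,\dots,h^m\in H$ satisfy $h^x_p=x$. Let $R_x(t)$ be the total reward of $h^x$ before time $t$. Choose $D$ so large that any $D$ consecutive epochs contain a switch, and that

$$\Big(\frac1m-2^{-D}\Big)\Big(1+\frac1{10B}\Big)>\frac1m+2m2^{-D}. \tag{3}$$

Take a large $r>4BD$ with $p_r=p$ and $Z_r\le B$. The window $W_r$ contains at least $K_r/(4D)$ disjoint groups of $3D$ consecutive epochs. In one of these groups, the number of switches plus $r$ times the number of foreign switches is at most $4BD$. That group has at most $4BD$ switches, and none is foreign. Let $k$ be its first epoch.

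The first $D$ epochs of the group contain a switch. Hence the mode has the form $(p,x)$ throughout $[2^{k+D},2^{k+3D})$, and at each of these times exactly one of $h^1,\dots,h^m$ is rewarded. For $t\in[2^{k+2D},2^{k+3D}]$ we obtain

$$\sum_xR_x(t)\le m2^{k+D}+t\le(1+m2^{-D})\,t .$$

Since each $h^x$ lies in $H$ and $r$ is large, we also have $R_x(t)\ge(1/m-2^{-D})t$. Subtracting $m-1$ of these lower bounds from the sum gives, for all $x$ and all such $t$,

$$\Big(\frac1m-2^{-D}\Big)t\le R_x(t)\le\Big(\frac1m+2m2^{-D}\Big)t. \tag{4}$$

One of the last $D$ epochs of the group has at most $4B$ switches. It therefore contains an interval $[t,t')$ of constant mode that fills at least a fraction $1/(4B+1)$ of the epoch. This gives $t'\ge(1+\frac1{10B})t$. As $m\ge2$, some $h^x$ earns nothing on this interval, so $R_x(t')=R_x(t)$. This contradicts (3) and (4). □

### 3.3 Strategy complexity

It remains to choose the schedule. The next lemma is a version of the existence of Solovay functions [4]. We give a direct proof.

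**Lemma 6.** *There is a computable sequence $(d_i)$ of positive integers with $\sum_i2^{-d_i}<\infty$ and the following property. Every computable summable sequence $(g_i)$ of nonnegative reals satisfies $\liminf_ig_i2^{d_i}<\infty$.*

*Proof.* Let $\phi_1,\phi_2,\dots$ enumerate the partial computable functions from the positive integers to the nonnegative rationals. We dovetail one process for each $e\ge1$. Process $e$ keeps a number $n$, initially 1, and repeats the following steps.

1. Take the least index $i$ that no process has taken, set $d_i=e+n$, and run $\phi_e(i)$.
2. If the values that this process has received now sum to more than 1, stop.
3. If $\phi_e(i)\le2^{-n}$, increase $n$ by one.

Every index is eventually taken, so $(d_i)$ is computable.

Consider the terms $2^{-d_i}$ created by process $e$. Those after which $n$ increases sum to at most $2^{-e}$. Each other term for which step 3 is reached is less than $2^{-e}\phi_e(i)$, so these also sum to at most $2^{-e}$. At most one further term exists, and it is at most $2^{-e}$. Hence $\sum_i2^{-d_i}\le3$.

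Given $(g_i)$, replace each term by a rational upper bound within $2^{-i}$, and divide by a constant. We may thus assume $g=\phi_e$ and $\sum_ig_i\le1$. Then process $e$ never stops. For each $n$, fewer than $2^n$ values exceed $2^{-n}$, so $n$ increases infinitely often. At each increase, $g_i\le2^e2^{-d_i}$. □

**Theorem 2** (Computable strategies do not suffice). *The following assertions hold.*

1. *For every $m\ge2$ there is a blind POMDP with rewards in $\{0,1\}$ such that $\mathsf{val}(\mathsf{LimAvg}_{\ge1/m})=1$, while $\mathbb P^\sigma(\mathsf{LimAvg}_{\ge1/m})\le1/m$ for every computable strategy $\sigma$.*
2. *For every rational $\lambda\in(0,1)$ and every $\epsilon>0$ there is a blind POMDP such that $\mathsf{val}(\mathsf{LimAvg}_{\ge\lambda})=1$, while $\mathbb P^\sigma(\mathsf{LimAvg}_{\ge\lambda})\le\epsilon$ for every computable strategy $\sigma$.*

*Proof.* Take a Turing machine that prints the pairs

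$$(d_1,1),\dots,(d_1,q),(d_2,1),\dots,(d_2,q),\dots$$

in unary. Let $t(i,p)\ge d_i$ be the step at which it finishes the pair $(d_i,p)$. Put $(e_r,p_r)=(d_i,p)$ if $r=t(i,p)$, and $(e_r,p_r)=(r,1)$ for all other $r$. Simulating $r$ steps takes space $O(r)$, so this is a schedule. Moreover,

$$\sum_r\omega_r\le1+q\sum_i2^{-d_i}<\infty .$$

By Lemma 3, the value in the resulting POMDP $G$ is 1.

Let $\sigma$ be computable. Each $c_r$ is the probability of an event with a computable finite horizon, so $(c_r)$ is computable. Hence $g_i=\sum_pc_{t(i,p)}$ is computable and summable. By Lemma 6, $g_i2^{d_i}$ is bounded along an infinite set of indices $i$. For each $p$, the corresponding indices $r=t(i,p)$ satisfy $p_r=p$ and $c_r/\omega_r\le g_i2^{d_i}$. Lemma 5(2) now proves the first assertion.

For the second, take $m\ge\max(2,1/\epsilon)$ and replace each reward $x$ by

$$\lambda+\min(\lambda,1-\lambda)\,(x-1/m).$$

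The new rewards lie in $[0,1]$, and the threshold $1/m$ becomes $\lambda$. □

**Remark 1.** *Theorem 2 concerns payoff at least $\lambda$. If $b_r$ is a constant $b$ in the proof of Lemma 3, the word is computable and has payoff $1/m-O(1/b)$ with probability close to 1. We leave open whether computable strategies are near-optimal for $\mathsf{LimAvg}_{>\lambda}$ in every POMDP. The negative results of the next section hold even with a constant gap in the payoff.*

## 4 Finite-memory strategies and Approximation

### 4.1 Strategy complexity

A *utility* is a continuous nondecreasing function $U:[0,1]\to\mathbb R$.

**Theorem 3** (Finite memory). *The following assertions hold.*

1. *In the POMDP of Theorem 2(1), every finite-memory strategy satisfies $\mathbb P^\sigma(\mathsf{LimAvg}_{>0})\le1/m$.*
2. *In every POMDP, finite-memory strategies are near-optimal for $\mathsf{LimAvg}_{\ge1}$.*
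3. *For a utility $U$, finite-memory strategies are near-optimal for $\mathbb E^\sigma(U(\mathsf{LimAvg}))$ in every POMDP iff $U$ is convex.*

*Proof.* *(Quantitative constraint).* In a finite Markov chain, the probability of entering $\bot$ at a finite time after $T$ decays geometrically in $T$. Since $W_r$ starts at time $2^{K_r}$ and $\omega_r\ge2^{-r}$, we have $c_r/\omega_r\to0$. Lemma 5(1) applies.

*(Qualitative constraint).* Let $\mathcal S_d$ be the family of supports from which one pure strategy surely earns reward 1 at each of the first $d$ steps. These families decrease, so $\mathcal S_D=\mathcal S_{D+1}$ for some $D\ge1$. From a support in $\mathcal S_D$, a finite-memory strategy earns reward 1 forever: it tracks the set of possible states and keeps that set in $\mathcal S_D$.

Fix a pure strategy $\sigma$. Let $Y_t\in\mathcal S_D$ consist of the states with the current observation from which $\sigma[\eta_t]$ surely earns reward 1 for $D$ steps. Let $X_t$ indicate that some reward at times $t,\dots,t+D-1$ is below 1. If $s_t\notin Y_t$, then $\mathbb E(X_t\mid\mathcal F_t)\ge\delta_{\min}^D$, where $\delta_{\min}$ is the least positive transition probability.

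The averages of $X_t-\mathbb E(X_t\mid\mathcal F_t)$ tend to 0 almost surely, by the martingale law of large numbers applied to each residue class modulo $D$. On $\mathsf{LimAvg}_{\ge1}$, the averages of $X_t$ tend to 0 as well. So on this event the times with $s_t\in Y_t$ almost surely have density 1. By Fatou's lemma,

$$\sup_t\mathbb P^\sigma(s_t\in Y_t)\ge\mathbb P^\sigma(\mathsf{LimAvg}_{\ge1}).$$

It remains to follow $\sigma$ up to a suitable time $t$, and then play the finite-memory strategy for $Y_t$.

*(Convexity is sufficient).* Let $U$ be convex and $\epsilon>0$. There are nondecreasing affine functions $U_1,\dots,U_k\le U$ with rational coefficients and $\max_iU_i\ge U-\epsilon$. Fix a pure strategy $\sigma$, and let $I$ be the least index that maximizes $U_i(\mathsf{LimAvg})$. By Property 3, for large $n$ there is a function $I'=I'(\eta_n,s_n)$ that equals $I$ with probability so close to 1 that

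$$\mathbb E^\sigma(U_{I'}(\mathsf{LimAvg}))\ge\mathbb E^\sigma(U(\mathsf{LimAvg}))-2\epsilon .$$

Consider the POMDP on $S\times[k]$ whose second component $i$ is constant and hidden, with rewards $U_i(\mathsf{rew}(s,a))$. Its payoff is $U_i(\mathsf{LimAvg})$. After a common rescaling of the rewards, Theorem 1 applies to it.

For each history $\eta_n$ of positive probability, take as initial distribution the conditional law of $(s_n,I')$. Theorem 1 gives a finite-memory strategy whose expected payoff is at least that of $\sigma[\eta_n]$ minus $\epsilon$. Follow $\sigma$ for $n$ steps and then this strategy. The result has finite memory. Since $U\ge U_{I'}$, it loses at most $3\epsilon$ in expected utility.

*(Convexity is necessary).* If $U$ is not convex, continuity gives rationals $x<y$ with $U(\frac{x+y}2)>\frac12(U(x)+U(y))$. Replace the rewards 0 and 1 of Example 1 by $x$ and $y$. General strategies approach the left side of this inequality, and finite-memory strategies obtain at most the right side. □

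### 4.2 Computational complexity

**Reduction.** It is $\Sigma^0_2$-complete to decide whether a Turing machine prints only finitely many symbols [17]. Given such a machine, put $p_r=1$ for all $r$. Put $e_r=0$ if the machine prints at step $r$, and $e_r=r$ otherwise. This is a schedule, and we construct its POMDP $G$.

*(Finitely many symbols).* Then $\sum_r\omega_r<\infty$, and Lemma 3 gives $\mathsf{val}(\mathsf{LimAvg}_{\ge1/m})=1$.

*(Infinitely many symbols).* Then $\omega_r=1$ infinitely often, whereas $c_r\to0$ for every strategy. Lemma 5(1) gives $\mathsf{val}(\mathsf{LimAvg}_{>0})\le1/m$.

**Theorem 4.** *For every $m\ge2$, it is $\Sigma^0_2$-hard to distinguish blind POMDPs with $\mathsf{val}(\mathsf{LimAvg}_{\ge1/m})=1$ from those with $\mathsf{val}(\mathsf{LimAvg}_{>0})\le1/m$. For all rational $\lambda_1,\lambda_2\in(0,1)$, the problem whether $\mathsf{val}(\mathsf{LimAvg}_{>\lambda_1})>\lambda_2$ is $\Sigma^0_2$-complete.*

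*Proof.* The reduction proves the first assertion. For hardness in the second, take $1/m<\lambda_2$ and apply to the rewards an increasing affine map into $[0,1]$ that sends $1/(2m)$ to $\lambda_1$.

For membership, the value exceeds $\lambda_2$ iff there are $N$ and rationals $\lambda>\lambda_1$ and $p>\lambda_2$ such that some strategy ensures $\mathbb P(\forall n\ge N:\mathsf{Avg}_n\ge\lambda)\ge p$. By Property 2, this condition is $\Sigma^0_2$. □

Consequently, no algorithm outputs, for every POMDP, a sequence that converges to the value. By the limit lemma, such an algorithm would place a $\Sigma^0_2$-complete problem in $\Delta^0_2$. Under the expectation semantics, enumerating pure finite-memory strategies does give such a sequence [9].

## 5 Infinite-memory strategies that Suffice

This section proves the remaining positive entries of Table 1. The programs below have a finite family of supports built in. That family need not be computable from the POMDP.

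### 5.1 Almost-sure semantics

**Theorem 5.** *Let $\lambda\in(0,1]$ be rational. If some strategy ensures $\mathsf{LimAvg}_{\ge\lambda}$ with probability 1, then so does a pure computable strategy.*

*Proof.* Let $\mathcal Y$ be the family of nonempty supports $Y$ such that one strategy wins almost surely from every state of $Y$. It contains $\{s_0\}$. By Property 1, applied to the uniform distribution on $Y$, the strategy can be taken pure. After any history that is possible from $Y$ under this strategy, the set of possible states is again in $\mathcal Y$.

By Fatou's lemma, for every $Y\in\mathcal Y$ and every $i\ge1$ there is therefore a pure strategy of some finite length $n(Y,i)$ with two properties:

- from each $s\in Y$, its expected average reward is at least $\lambda-2^{-i}$;
- after each possible history of that length, the set of possible states is in $\mathcal Y$.

Given $\mathcal Y$, exhaustive search finds such a strategy.

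Play in blocks while tracking the set $Y$ of possible states. In block $\ell$ use the strategy for $(Y,i(\ell))$. Here $i(\ell)$ is the largest $i\le\ell$ with $\max_{Y\in\mathcal Y}n(Y,i)\le\ell^{1/4}$, or 1 if there is none. Then $i(\ell)\to\infty$, and block $\ell$ has length $O(\ell^{1/4})$.

Subtract from the reward of each block its conditional expectation at the start of the block. This gives martingale differences of size $O(\ell^{1/4})$. By Azuma's inequality and the Borel-Cantelli lemma, the first $\ell$ of them almost surely sum to $o(\ell)$.

If the first $\ell$ blocks take $T\ge\ell$ steps, the conditional expectations sum to at least $\lambda T-o(T)$. An unfinished block has length $o(T)$. Hence the payoff is almost surely at least $\lambda$. □

### 5.2 Probabilistic semantics

Write $v(\lambda)=\mathsf{val}(\mathsf{LimAvg}_{\ge\lambda})$. Let $\mathcal W_\lambda$ consist of the empty set and the nonempty supports $Y$ with

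$$\sup_\sigma\min_{s\in Y}\mathbb P^\sigma_s(\mathsf{LimAvg}_{\ge\lambda})=1 .$$

There are finitely many supports. Hence there is $\theta_\lambda\in(0,1)$ such that this supremum is at most $1-\theta_\lambda$ for every support outside $\mathcal W_\lambda$.

For a family $\mathcal W$ of supports, a *$\mathcal W$-plan* of length $n$ is a pure strategy for $n$ steps together with a *declared* support $Y(\eta_n)\in\mathcal W$ for each final history. The plan *misses* if $s_n\notin Y(\eta_n)$. The next lemma adapts a use of Lévy's law that is familiar from perfect-information games [13].

**Lemma 7.** *The following assertions hold.*

1. *For every pure strategy $\sigma$ and every $n$, the first $n$ steps of $\sigma$ can be made into a $\mathcal W_\lambda$-plan that, from each state $s$, misses with probability at most $\mathbb P_s^\sigma(\mathsf{LimAvg}<\lambda)/\theta_\lambda$.*
2. *The value $v(\lambda)$ is the supremum, over $\mathcal W_\lambda$-plans, of the probability of not missing from $s_0$.*

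*Proof.* Declare the set of states $s'$ with the current observation for which

$$\mathbb P_{s'}^{\sigma[\eta_n]}(\mathsf{LimAvg}_{\ge\lambda})>1-\theta_\lambda .$$

This set belongs to $\mathcal W_\lambda$, by the choice of $\theta_\lambda$. After a miss, $\sigma$ loses with conditional probability at least $\theta_\lambda$. This proves the first point.

By Property 3, the probability that this plan does not miss tends to $\mathbb P^\sigma(\mathsf{LimAvg}_{\ge\lambda})$ as $n$ grows. So the supremum in the second point is at least $v(\lambda)$. Conversely, any plan can be followed by a strategy that wins with probability close to 1 from every state of the declared support. □

**Theorem 6.** *In every POMDP, $v$ is nonincreasing, takes at most $2^{|S|}$ values, and is left-continuous on $(0,1]$. For rational $\lambda\in(0,1]$, pure strategies computable from the halting problem are near-optimal for $\mathsf{LimAvg}_{\ge\lambda}$.*

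*Proof.* Monotonicity is clear. The families $\mathcal W_\lambda$ form a chain and all contain the empty set, so there are at most $2^{|S|}$ of them. By Lemma 7(2), $\mathcal W_\lambda$ determines $v(\lambda)$. This gives the bound on the number of values.

Fix $\lambda\in(0,1]$ and $\epsilon>0$. Choose $\lambda'\in(0,\lambda)$ such that all thresholds in $[\lambda',\lambda)$ have the same family $\mathcal W$, and put $\theta=\theta_{\lambda'}$. We construct a pure strategy that ensures $\mathsf{LimAvg}_{\ge\lambda}$ with probability at least $v(\lambda')-2\epsilon$. This will show that $v(\lambda)=v(\lambda')$, which is left-continuity.

*(Warm-up times).* Consider indices $i$ with $\lambda-2^{-i}\ge\lambda'$. Since $\mathcal W=\mathcal W_{\lambda-2^{-i-1}}$, there is $L_i\ge1$ with the following property. From the uniform distribution on any nonempty $Y\in\mathcal W$, some pure strategy ensures

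$$\mathbb P(\forall n\ge L_i:\mathsf{Avg}_n\ge\lambda-2^{-i})\ge1-2^{-i}. \tag{5}$$

Put $T_i=2^i(L_i+L_{i+1})$. Say that a $\mathcal W$-plan of length $T_i$ *fails* if it misses, or if $\mathsf{Avg}_n<\lambda-2^{-i}$ for some $n\in[L_i,T_i]$.

Let $\pi(Y,i)$ be such a plan with least failure probability from the uniform distribution on $Y$. By (5) and Lemma 7(1) at threshold $\lambda'$, this probability is at most $(1+1/\theta)2^{-i}$. From each single state of $Y$ it is at most $|S|(1+1/\theta)2^{-i}$.

*(Concatenation).* Begin with a $\mathcal W$-plan that avoids a miss with probability at least $v(\lambda')-\epsilon$. Then play blocks $i=i_0,i_0+1,\dots$, where block $i$ uses $\pi(Y,i)$ for the support $Y$ declared last. If $Y$ is empty, play a fixed action forever. For large $i_0$, with probability at least $v(\lambda')-2\epsilon$ the first plan does not miss and no block fails.

On this event, block $i$ earns at least $(\lambda-2^{-i})T_i$, and its first $n$ steps earn at least $(\lambda-2^{-i})n-L_i$. Since $L_i\le2^{1-i}T_{i-1}$, the term $L_i$ is a vanishing fraction of the time already elapsed. Hence the payoff is at least $\lambda$.

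*(Effectiveness).* Let $\lambda$ be rational. The family $\mathcal W$, the first plan and $i_0$ are finite data. By Property 2, an oracle for the halting problem decides whether a proposed $L_i$ satisfies (5), so it finds suitable numbers $L_i$. The plans $\pi(Y,i)$ are then found by finite search. □
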